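# Towards the limits of value-sensitive model aggregation: round complexity of deterministic softmax-weighted federated learning on strongly convex losses

Claude

*Autonomous unpublished manuscript*

**Keywords:** Federated learning; Model aggregation algorithms; Data heterogeneity; Log-sum-exp; Lower bounds

## Abstract

FedVSA (Zeng et al., 2025) minimizes the log-sum-exp of the client losses by averaging local models with softmax-of-loss weights, and reports an $O(1/T)$ rate. We determine how far this rate can be improved under the same aggregation rule. We study deterministic methods with full participation and exact gradients. Clients run a common linear training rule for any number of steps, and the server sees every loss and the softmax aggregate. The losses are $L$-smooth and $\mu$-strongly convex, their gradient differences and initial gradients are at most $G$, and the dimension and number of clients are unrestricted.

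Let $\kappa=L/\mu$ and $\rho=G^2/\mu$. We construct quadratic clients that force error at least $\rho/(64(T+1))$ after $T$ rounds whenever $T+1\le\sqrt\rho/7$. For $\kappa\ge2$ and $\varepsilon\le\rho/(500\kappa^2)$, we prove that the optimal number of rounds for error $\varepsilon$ is

$$\Theta\Big(\sqrt\kappa\,\ln\frac\rho\varepsilon+\min\Big\{\frac\rho\varepsilon,\sqrt\rho\Big\}+\rho^{1/3}\ln_+^{2/3}\frac1\varepsilon\Big).$$

The upper bound needs one local step per round and improves on the guarantee of Nesterov's method. The bounds also reveal a cutoff. If $\kappa\le\sqrt\rho$ and $\rho\ge196$, then error $\sqrt\rho/10$ and error $\exp(-\rho^{1/4})$ both cost $\Theta(\sqrt\rho)$ rounds.

## 1. Introduction

Federated Learning (FL) trains a shared model through repeated rounds of local training and aggregation. FedAvg [15] aggregates with static weights. Zeng et al. [23] argue that static weights dilute the knowledge of poorly served clients, which they call the *mean fallacy*. Their method FedVSA lets client $k$ report its *inference loss* $F_k(w^t)$ together with its local model $w_k^{t+1}$. Its objective and aggregation rule are

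$$F(w)=\ln\sum_k e^{F_k(w)},\qquad w^{t+1}=\sum_kp_k(w^t)\,w_k^{t+1},\qquad p_k(w)=e^{F_k(w)-F(w)}.\tag{1}$$

They report an $O(1/T)$ rate for smooth, strongly convex losses under full participation.

One could try to improve this rate with more local steps, drift correction [8,13], server momentum, or a better use of the reported losses. Server acceleration already gives $O(\sqrt{\kappa+\rho}\,\ln(\rho/\varepsilon))$ rounds [19,20], where $\rho=G^2/\mu$ measures heterogeneity in units of loss. Finding the best possible guarantee raises two challenges:

- **Softmax hides no client.** Classical lower bounds for a maximum reveal one function per query. Softmax gives every client a positive weight, and a server can amplify an arbitrarily small contribution.
- **Log-sum-exp is not a generic smooth function.** The curvature created by the weights has bounded trace, so the lower bound for smooth functions does not transfer. This curvature also moves with the model and is observed only together with that of the local losses, which makes it hard to exploit.

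We meet the first challenge with clients whose contributions cancel exactly under softmax weights. We meet the second with a server that learns the moving curvature from the aggregates. In the deterministic, full-participation model of § 4, the contributions are as follows:

- We show that the $1/T$ rate cannot be improved during the first $\Theta(\sqrt\rho)$ rounds, even if every local loss has condition number one and local training is unlimited. On the same instances, one round of FedAvg can be polynomially more accurate on FedVSA's own objective.
- We determine the round complexity up to an absolute constant for $\kappa\ge2$ and $\varepsilon\le\rho/(500\kappa^2)$. In this range, extra local steps save at most a constant factor in the worst case.
- We prove a cutoff for $\kappa\le\sqrt\rho$ and $\rho\ge196$. The worst-case error exceeds $\sqrt\rho/10$ for $\Omega(\sqrt\rho)$ rounds, yet $O(\sqrt\rho)$ rounds reach $\exp(-\rho^{1/4})$. Nesterov's guarantee for that accuracy is $O(\rho^{3/4})$.

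## 2. Related work

### 2.1. Loss-sensitive aggregation in FL

**Softmax weights.** Up to an additive constant, $F$ is the tilted risk of Li et al. [12] with unit tilt. It is also Nesterov's smoothing of a maximum [20]. Besides the accelerated bound above, restarting Lan's method [11] gives $O(\sqrt\kappa\ln(\rho/\varepsilon)+\rho/\varepsilon)$ rounds. Our results show that even the better of these two guarantees is not optimal.

**Server-chosen weights.** DRFA [5] and Scaff-PD [22] treat the weights as dual variables. For linear losses, arbitrary weights correspond to two-sided matrix-vector queries. Kornowski and Shamir [10] and Karmarkar, O'Carroll and Sidford [9] show that the resulting matrix games have deterministic complexity $\tilde\Theta(\varepsilon^{-2/3})$. However, lower bounds for arbitrary weights cannot isolate the cost of rule (1). Our main instance is hard for softmax weights, while uniform weights make large progress on it in one round.

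### 2.2. Oracle complexity

**Hard instances.** We use the chains and resisting oracles of [3,18,19]. Softmax has been used to smooth a hard function [6], where it gives hidden directions a small weight. Our construction cancels them exactly. Our third instance adapts the odd–even splitting of Arjevani and Shamir [1].

**Bounded-trace curvature.** Conjugate gradients benefit from having few large eigenvalues [2]. Liu et al. [14] obtain $\tilde\Theta(\mu^{-1/3})$ for quadratics of bounded nuclear norm, so the exponent $1/3$ in our last term is known in that setting. Their extension beyond quadratics assumes a Lipschitz Hessian and hides logarithmic factors. We need no second derivatives, and the cutoff requires bounds without such factors.

**Learning curvature.** Our outer loop is that of Monteiro and Svaiter [17]. Jiang and Mokhtari [7] combine it with a learned Hessian and obtain dimension-dependent gains; see also [16]. We use a block form of Powell's symmetric Broyden update [21]. Charging failed steps to a matrix potential follows the smooth-until-proven-guilty principle of [9], and our count of long steps is akin to ball acceleration [4].

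## 3. Observations

Two examples show what the softmax weights change.

### 3.1. Observations on curvature

Take two clients with $F_\pm(x)=\frac\mu2x^2\pm\frac G2x$. Both are $\mu$-smooth, but $F''(0)=\mu+G^2/4$. Thus $F$ does not inherit the smoothness constant of the local losses, contrary to Lemma 1 of [23]. The bound printed in Theorem 2 of [23] also contains a term that does not decay with $T$. We use neither statement, and treat $O(1/T)$ as the rate to be improved.

The missing curvature is the covariance of the client gradients,

$$H(w)=\frac12\sum_{k,l}p_k(w)p_l(w)\,\delta_{kl}(w)\delta_{kl}(w)^\top,\qquad\delta_{kl}=\nabla F_k-\nabla F_l.\tag{2}$$

If $\|\delta_{kl}\|\le G$, then $H\succeq0$ and $\operatorname{tr}H\le G^2/2$. So $H$ can be large, but only in a few directions at each point.

### 3.2. Observations on cancellation

Consider $n$ clients on $\mathbb R^n$, with the convention $x_{n+1}=0$:

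$$F_k(x)=\frac\mu2\|x\|^2+\frac G4(x_{k+1}-2x_k)-k\ln2.\tag{3}$$

Clients $j-1$ and $j$ pull coordinate $j$ in opposite directions, and client $j$ pulls twice as hard. While $x_{j-1}=x_j=x_{j+1}=0$, client $j$ has exactly half the softmax weight of client $j-1$. The two pulls then cancel in the aggregate, however many gradient steps the clients take. Each round uncovers at most one new coordinate.

## 4. Problem statement

### 4.1. Learning problem

An instance consists of finitely many differentiable losses $F_k:\mathbb R^d\to\mathbb R$. The *error* of $w$ is $F(w)-F^*$, where $F^*=\min F$. Table 1 collects the notation.

**Assumption 1** *(Regularity).* Every $F_k$ is $L$-smooth and $\mu$-strongly convex.

**Assumption 2** *(Bounded heterogeneity).* For all $k,l,w$, we have $\|\nabla F_k(w)-\nabla F_l(w)\|\le G$ and $\|\nabla F_k(0)\|\le G$.

**Table 1.** Main notations.

| Notation | Description |
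|---|---|
| $\kappa=L/\mu$ | Local condition number |
| $\rho=G^2/\mu$ | Heterogeneity in units of loss |
| $D(x,y)$ | $F(x)-F(y)-\langle\nabla F(y),x-y\rangle$ |
| $\lVert\cdot\rVert_*$ | Nuclear norm |
| $\ln_+$ | $\max\{\ln,0\}$ |
| $O,\Omega,\Theta$ | Bounds up to absolute constants |

The function $F-\frac\mu2\|\cdot\|^2$ is a log-sum-exp of convex functions. Hence $F$ is $\mu$-strongly convex, and the origin has error at most $\rho/2$.

Assumption 2 replaces the bounded-gradient assumption of [23], which cannot hold on all of $\mathbb R^d$ under strong convexity. Our hard instances have gradients at most $2G$ on the ball of radius $G/\mu$, which contains all local and global minimizers. Adding a common constant makes their losses non-negative.

**Definition 1** *(Softmax-aggregation method).* Round $t$ has three stages.

1. The server broadcasts a model $w^t$, at most $m$ auxiliary vectors, and a training rule. The constant $m$ depends only on the method.
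2. Every client evaluates finitely many exact gradients and forms $w_k^{t+1}$. Each evaluation point, and $w_k^{t+1}$, is a linear combination of the vectors broadcast so far and the gradients that this client has computed so far, in any round. The rule fixes the coefficients, which are the same for all clients.
3. The server receives all losses $F_k(w^t)$ and the aggregate $\sum_kp_k(w^t)w_k^{t+1}$.

The broadcasts and the final output $\hat w$ are arbitrary deterministic functions of the problem parameters and earlier replies.

This covers update (1) with any number of local gradient steps and any step sizes. It also allows local momentum, proximal terms, linear control variates, and every deterministic server optimizer. Let $T^*(\varepsilon)$ be the least number of rounds in which some such method guarantees error at most $\varepsilon$ on every instance satisfying Assumptions 1 and 2.

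### 4.2. Property analysis on softmax aggregation

#### 4.2.1. Lower bounds

**Theorem 1** *(Limits of softmax aggregation). Fix $0<\mu\le L$, $G>0$, a method as in Definition 1, and $T\ge0$. Put $n=T+1$. Each bound below holds after $T$ rounds on some instance of dimension $(m+2)n$ satisfying Assumptions 1 and 2.*

*(a) With $n$ quadratic clients, all with Hessian $\mu I$, and provided $n\le\sqrt\rho/7$,*
$$F(\hat w)-F^*\ge\frac{\rho}{64n}.$$

*(b) With $2n+1$ quadratic clients, all with Hessian $\mu I$,*
$$F(\hat w)-F^*\ge\frac4\rho\exp\Big(-\frac{12n^{3/2}}{\sqrt\rho}\Big).$$

*(c) With two clients, and provided $\kappa>1$,*
$$F(\hat w)-F^*\ge\frac{\rho}{9\kappa^{3/2}}\exp\Big(-\frac{4n}{\sqrt{\kappa-1}}\Big).$$

**Proof.** Each instance reveals one direction per round, and the error stays large until the last direction is found. Part (a) uses a rotation of (3). Appendix A.1 gives the details. □

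**Proposition 1** *(Comparison with static averaging). On the instance of Theorem 1(a), one round of FedAvg from the origin, with equal weights and one local step of size $1/\mu$, has error at most $\rho/n^2+n$.*

The proof is in Appendix A.1.2. For $\rho=n^3$ and $n\ge49$, FedAvg has error at most $2n$ after one round. The softmax method has error at least $n^2/64$ after $n-1$ rounds.

#### 4.2.2. Tightness

Define
$$\mathcal T(\varepsilon)=\sqrt\kappa\,\ln\frac\rho\varepsilon+\min\Big\{\frac\rho\varepsilon,\sqrt\rho\Big\}+\rho^{1/3}\ln_+^{2/3}\frac1\varepsilon .$$

**Theorem 2** *(Upper bound). Under Assumptions 1 and 2, for $0<\varepsilon\le\rho/2$, the method of § 5 reaches error at most $\varepsilon$ in $O(\mathcal T(\varepsilon))$ rounds. It uses one exact local gradient per client and round.*

**Proof.** The method halves an error bound $\Delta$ in phases. Apart from the first and last terms of $\mathcal T$, the cost of a phase peaks at $\Delta=\sqrt\rho$ and decays geometrically on both sides. Appendix A.2 gives the details. □

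**Corollary 1** *(Round complexity and cutoff).*

*(i) If $\kappa\ge2$ and $0<\varepsilon\le\rho/(500\kappa^2)$, then $T^*(\varepsilon)=\Theta(\mathcal T(\varepsilon))$.*

*(ii) If $1\le\kappa\le\sqrt\rho$ and $\rho\ge196$, then $T^*(\varepsilon)=\Theta(\sqrt\rho)$ for all $\varepsilon\in[\exp(-\rho^{1/4}),\sqrt\rho/10]$.*

**Proof.** Theorem 2 gives both upper bounds. Put $n=T^*(\varepsilon)+1$.

(i) The hypothesis gives $\rho/(9\kappa^{3/2}\varepsilon)>\max\{e^4,(\rho/\varepsilon)^{1/4}\}$. Theorem 1(c) then yields $n>1$ and $n\ge\frac1{16}\sqrt{\kappa-1}\ln(\rho/\varepsilon)$. Part (a) yields $n\ge\min\{\rho/(64\varepsilon),\sqrt\rho/7\}$. Part (b) yields $\rho^{1/3}\ln_+^{2/3}(1/(\rho\varepsilon))=O(n)$.

The last estimate bounds the third term of $\mathcal T$ if $\rho\le1$, and that term vanishes if $\varepsilon\ge1$. In the remaining case, the third term exceeds the estimated quantity by at most $\rho^{1/3}\ln^{2/3}\rho=O(\sqrt\rho)$, which is $O(n)$ by part (a). Finally, $T^*\ge n/2$.

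(ii) If $n\le\sqrt\rho/7$, part (a) gives error at least $7\sqrt\rho/64>\varepsilon$. Hence $T^*>\sqrt\rho/7-1\ge\sqrt\rho/14$. □

Table 2 compares these results with the earlier guarantees.

**Table 2.** Rounds needed for fixed $\kappa\ge2$ and large $\rho$.

| Target error | Lan [11], restarted | Nesterov [19,20] | This paper |
|---|---|---|---|
| $\rho^{3/4}$ | $O(\rho^{1/4})$ | $O(\sqrt\rho\ln\rho)$ | $\Theta(\rho^{1/4})$ |
| $1$ | $O(\rho)$ | $O(\sqrt\rho\ln\rho)$ | $\Theta(\sqrt\rho)$ |
| $\exp(-\rho^{1/4})$ | superpolynomial | $O(\rho^{3/4})$ | $\Theta(\sqrt\rho)$ |
| $\exp(-\rho)$ | superpolynomial | $O(\rho^{3/2})$ | $\Theta(\rho)$ |

## 5. Design of the matching method

### 5.1. Overview of the framework

Each client returns $w^t-\nabla F_k(w^t)$. The aggregate is then $w^t-\nabla F(w^t)$, so one round evaluates $\nabla F$ at one point.

The server starts at the origin with the error bound $\Delta=\rho$. Each phase runs Algorithm 1 from the previous output and halves $\Delta$.

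**Algorithm 1: Function Phase**$(x_0,\lambda,K)$.

1. Set $z_0=x_0$.
2. For $i=1,\dots,K$, set
$$y_i=\tfrac{i-1}{i+1}x_{i-1}+\tfrac2{i+1}z_{i-1},\qquad x_i=\mathrm{Step}(y_i),\qquad z_i=z_{i-1}-\tfrac i{2\lambda}\nabla F(x_i).$$
3. Return $x_K$.

**Stage I (gradient steps).** Use $\mathrm{Step}(y)=y-\nabla F(y)/\lambda$ with $\lambda=\mu K^2/16$.

- If $\kappa>\rho$, take $K=\lceil8\sqrt\kappa\rceil$ and continue until $\Delta\le\varepsilon$.
- If $\kappa\le\rho$, take $K=\lceil8\sqrt\kappa+64\rho/\Delta\rceil$ and continue until $\Delta\le\max\{\varepsilon,\sqrt\rho\}$.

**Stage II (curvature learning).** This stage runs only if $\kappa\le\rho$ and $\varepsilon<\sqrt\rho$. Put
$$J=\lceil\log_2(\sqrt\rho/\varepsilon)\rceil,\qquad\bar Q=\min\{\rho/\kappa,(\rho J^2)^{1/3}\}\ge1.$$
Phase $j=0,\dots,J-1$ starts with the error bound $\Delta_j=2^{-j}\sqrt\rho$ and uses
$$Q=Q_j=\min\{2^{j/8},\bar Q\},\quad\eta=\frac{2G^2}Q,\quad\lambda=16\eta,\quad r=\frac1{3GQ},\quad K=\Big\lceil16\sqrt{\rho/Q}\Big\rceil.\tag{4}$$

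### 5.2. Learning the curvature from aggregates

In Stage II, $\mathrm{Step}(y)$ finds a point $x$ with
$$\|\nabla F(x)+\lambda(x-y)\|\le\tfrac\lambda2\|x-y\|.\tag{5}$$
For this purpose the server keeps a symmetric estimate $B$ of $H$. It sets $B=0$ at the start of the stage and whenever $Q_j$ changes. Otherwise $B$ is carried across steps and phases.

**Algorithm 2: Function Step**$(y)$ **in Stage II.**

1. Obtain $g=\nabla F(y)$, and return $y$ if $g=0$. For a unit vector $v$, let $\mathrm{Probe}(v)=(\nabla F(y+rv)-g)/r$.
2. If $B+\lambda I$ is invertible, set $s=-(B+\lambda I)^{-1}g$ and $v=s/\|s\|$. Otherwise let $v$ be a unit null vector of $B+\lambda I$. Set $\zeta=\mathrm{Probe}(v)-Bv$.
3. *Correction.* If $\|\zeta\|>6\eta$, extend $v$ to an orthonormal basis $\{v_i\}$ of $\operatorname{span}\{v,\zeta\}$. Put $P=\sum_iv_iv_i^\top$ and $Y=\sum_i\mathrm{Probe}(v_i)v_i^\top$. Set
$$B\leftarrow(I-P)B(I-P)+Y+Y^\top-\tfrac12(PY+Y^\top P)$$
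and go to line 2.
4. If $\|s\|\le r$, return $y+s$.
5. *Fallback.* Run gradient descent on $\psi(x)=F(x)+\frac\lambda2\|x-y\|^2$ from $y$, with step size $1/(2Q\lambda)$. Return the first iterate satisfying (5).

## 6. Discussion

### 6.1. Source of the barrier

The barrier comes from the aggregation rule. A server that inspected the individual local models and losses would recover the instances of Theorem 1(a,b) in one round. Theorem 1 applies when the models are used only through (1), whether by design or because aggregation is secure. Proposition 1 shows that loss-sensitive weights can erase knowledge that static weights preserve.

### 6.2. Scope

The lower bounds are worst-case statements in high dimension, and parts (a) and (b) use $\Theta(T)$ clients. They do not cover randomized servers, client sampling, loss clipping, varying temperatures, or client-specific training coefficients. We do not study the poisoning defense of [23]. For $\varepsilon>\rho/(500\kappa^2)$, we do not claim that the first term of $\mathcal T$ is necessary.

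### 6.3. Overheads

The matching method has the same per-round communication as FedVSA. Its server, however, stores a curvature estimate, solves linear systems, and relies on exact finite differences. Its purpose is to certify that the lower bounds are tight, and its constants are not tuned.

## 7. Conclusion

For deterministic, fully participating softmax aggregation on smooth, strongly convex losses, the $1/T$ rate is unavoidable for $\Theta(G/\sqrt\mu)$ rounds. Neither common linear local training nor server-side computation removes this delay. When the clients are well conditioned, a constant factor more rounds gives an error that is exponentially small in $\rho^{1/4}$. Whether randomization shortens the delay remains open.

## Appendix A. Details of the property analysis

### A.1. The proof of Theorem 1

#### A.1.1. Key lemmas

Let $h_k:\mathbb R^n\to\mathbb R$ be convex, and let $U=[u_1,\dots,u_n]\in\mathbb R^{d\times n}$ have orthonormal columns, with $d=(m+2)n$. Every instance has the form
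$$F_k(w)=\tfrac\mu2\|w\|^2+h_k(U^\top w).$$
Put $f(x)=\frac\mu2\|x\|^2+\ln\sum_ke^{h_k(x)}$ and $X_t=\operatorname{span}\{e_1,\dots,e_t\}$, with $X_0=\{0\}$.

Call $(h_k)$ a *chain* if the following holds for every $1\le t<n$. Fix the broadcasts and rules of rounds $1,\dots,t$. Among all $U$ for which these broadcast vectors are orthogonal to $u_t,\dots,u_n$, the reply in round $t$ depends only on $u_1,\dots,u_t$.

**Lemma 1** *(Hiding the last direction). For every chain and every method, there is a $U$ for which the error after $n-1$ rounds is at least $\min_{x_n=0}f(x)-\min f$.*

**Proof.** After the broadcast of round $t$, choose a unit vector $u_t$ orthogonal to $u_1,\dots,u_{t-1}$ and to all vectors broadcast so far. Give the reply determined by the chain property. Choose $u_n$ in the same way, and also orthogonal to $\hat w$. There are at most $(m+2)(n-1)+1<d$ constraints, so every choice is possible.

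By induction on $t$, these are the true replies for the final $U$. The claim follows from $\langle u_n,\hat w\rangle=0$ and $F(w)=f(U^\top w)+\frac\mu2\|(I-UU^\top)w\|^2$. □

**Lemma 2** *(Affine chains). Let $h_k(x)=\langle a_k,x\rangle+b_k$. Suppose that $\sum_ke^{h_k(x)}a_k\in X_t$ for all $1\le t<n$ and $x\in X_{t-1}$. Then $(h_k)$ is a chain.*

**Proof.** Here $\nabla F_k(w)=\mu w+Ua_k$. By induction, every evaluation point, gradient and local model of client $k$ has the form $v+\gamma Ua_k$. The vector $v$ and scalar $\gamma$ depend only on the broadcasts and rules. The aggregate is therefore $v+\gamma U\sum_kp_k(w^t)a_k$.

The point $x=U^\top w^t$ lies in $X_{t-1}$ and is determined by $u_1,\dots,u_{t-1}$. It fixes all losses and weights. By hypothesis, the aggregate then involves only $u_1,\dots,u_t$. □

#### A.1.2. Part (a) and Proposition 1

Let $g=G/4$ and $h_k(x)=g(x_{k+1}-2x_k)-k\ln2$ for $k=1,\dots,n$, with $x_{n+1}=0$. The slopes satisfy $\|a_k\|\le\sqrt5g$ and $\|a_k-a_l\|\le\sqrt{14}g$, so both assumptions hold.

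If $x\in X_{t-1}$ and $j>t$, coordinate $j$ of $\sum_ke^{h_k(x)}a_k$ equals
$$g\big(e^{h_{j-1}(x)}-2e^{h_j(x)}\big)=g\big(2^{-(j-1)}-2\cdot2^{-j}\big)=0.$$
By Lemma 2, the family is a chain.

If $x_n=0$, then $f(x)\ge h_n(x)=-n\ln2$. Put $c=g/(\mu n)$. At $x=c(1,\dots,1)$ we have $h_k(x)\le-gc-k\ln2$ for every $k$, so
$$\min f\le\tfrac\mu2nc^2-gc=-\frac\rho{32n}.$$
Lemma 1 gives error at least $\rho/(32n)-n\ln2$. This is at least $\rho/(64n)$ when $n^2\le\rho/49$, which proves (a).

FedAvg returns $U\bar x$, where $\bar x=-\frac1{\mu n}\sum_ka_k=c(2,1,\dots,1)$. Since $\langle a_k,\bar x\rangle\le-gc$ for every $k$, we get $f(\bar x)\le\frac\mu2c^2(n+3)-gc$. For all $x$,
$$f(x)\ge\tfrac\mu2\|x\|^2+\tfrac1n\textstyle\sum_kh_k(x)\ge-\tfrac\mu2c^2(n+3)-n\ln2.$$
Using $\mu nc^2=gc$, the error of FedAvg is at most $3\mu c^2+n\ln2\le\rho/n^2+n$. □

#### A.1.3. Part (b)

We prescribe the minimizer and then choose the loss offsets to fit it. Let $g=G/3$, $\beta=6\sqrt{n/\rho}$ and $q=e^{-\beta}$, and treat $x_0=1/g$ as a constant. For $1\le j\le n$, put
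$$x_j^*=\frac{q^j}g,\qquad\theta_j=q^{j-1}(1-q),\qquad\pi_j=\frac{\mu\sum_{i=j}^nx_i^*}{g\tanh\theta_j}.$$
Since $\tanh\theta\ge\theta/2$ on $[0,1]$,
$$\pi_j\le\frac{2\mu q}{g^2(1-q)^2}=\frac{18}{4\rho\sinh^2(\beta/2)}\le\frac{18}{\rho\beta^2}=\frac1{2n}.$$
Hence $\pi_0=1-\sum_{j\ge1}\pi_j$ is positive. Define $2n+1$ clients by
$$h_0=\ln\pi_0,\qquad h_{j,\pm}(x)=\pm g(x_{j-1}-x_j)+\ln\frac{\pi_j}{2\cosh\theta_j}.$$
All slopes have norm at most $\sqrt2g\le G/2$, so both assumptions hold. Moreover,
$$Z(x):=\sum_ke^{h_k(x)}=\pi_0+\sum_{j=1}^n\pi_j\frac{\cosh(g(x_{j-1}-x_j))}{\cosh\theta_j}.$$
If $x\in X_{t-1}$ and $j>t$, then $\partial_jZ(x)=0$ because $\sinh0=0$. As $\nabla Z=\sum_ke^{h_k}a_k$, Lemma 2 applies.

We have $Z(x^*)=1$ and, omitting the last term when $j=n$,
$$\partial_jf(x^*)=\mu x_j^*-g\pi_j\tanh\theta_j+g\pi_{j+1}\tanh\theta_{j+1}=0.$$
So $x^*$ minimizes $f$. By strong convexity and Lemma 1, the error is at least $\frac\mu2(x_n^*)^2=\frac9{2\rho}e^{-2n\beta}$, which proves (b). □

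#### A.1.4. Part (c)

**Construction.** Let $\gamma=(L-\mu)/2$, and define $\beta>0$ by $\sinh(\beta/2)=1/\sqrt{\kappa-1}$. Then $\beta\le2/\sqrt{\kappa-1}$. Treat $x_0=\theta=G/(3\gamma\sqrt\beta)$ as a constant.

Call $x_{j-1}-x_j$ *link $j$*, for $1\le j\le n$. Client 1 owns the odd links and client 2 owns the even links. Let $\Lambda_k(x)$ be the vector of links owned by client $k$. Set $h_k(x)=\phi(\Lambda_k(x))+b_k$, where
$$\phi(z)=\begin{cases}\frac\gamma2\|z\|^2,&\gamma\|z\|\le G/3,\\[2pt]\frac G3\|z\|-\frac{G^2}{18\gamma},&\text{otherwise.}\end{cases}$$
The Huber function $\phi$ is convex, $\gamma$-smooth and $(G/3)$-Lipschitz. The linear part of $\Lambda_k$ has norm at most $\sqrt2$. Thus $h_k$ is convex, $(L-\mu)$-smooth and $(G/2)$-Lipschitz, and both assumptions hold.

**Chain property.** The vector $\nabla\phi(z)$ is a multiple of $z$. Hence $\nabla h_k$ maps $X_\tau$ into $X_\tau$ whenever client $k$ does not own link $\tau+1$. In round $t$, take $\tau=t$ for the owner of link $t$ and $\tau=t-1$ for the other client.

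Every vector $v$ broadcast so far has $U^\top v\in X_{t-1}\subseteq X_\tau$. Induct over the client's gradient evaluations in rounds $1,\dots,t$. Every vector $z$ that it forms has $U^\top z\in X_\tau$ and is determined by $u_1,\dots,u_\tau$. The losses at $w^t$ are determined by $u_1,\dots,u_{t-1}$. So the family is a chain.

**Minimizer.** For $0\le j\le n+1$, put
$$x_j^*=\theta\,\frac{\cosh(\beta(n+\frac12-j))}{\cosh(\beta(n+\frac12))}.$$
Then $x_0^*=\theta$ and $x_{n+1}^*=x_n^*$. For $1\le j\le n$,
$$x_{j-1}^*-2x_j^*+x_{j+1}^*=\frac{2\mu}\gamma x_j^*,\qquad e^{-\beta}x_{j-1}^*\le x_j^*\le x_{j-1}^*.$$
The links at $x^*$ lie in $[0,\theta\beta]$ and sum to at most $\theta$. Their squares therefore sum to at most $\theta^2\beta=(G/3\gamma)^2$, so both clients are in the quadratic regime of $\phi$.

Choose $b_1,b_2$ with $h_1(x^*)=h_2(x^*)$. Both weights at $x^*$ are then $1/2$, and
$$\partial_jf(x^*)=\mu x_j^*-\tfrac\gamma2(x_{j-1}^*-2x_j^*+x_{j+1}^*)=0.$$
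By strong convexity and Lemma 1, the error is at least
$$\tfrac\mu2\theta^2e^{-2n\beta}=\frac{2\rho\,e^{-2n\beta}}{9(\kappa-1)^2\beta}\ge\frac\rho{9\kappa^{3/2}}\exp\Big(-\frac{4n}{\sqrt{\kappa-1}}\Big).\qquad\square$$

### A.2. The proof of Theorem 2

#### A.2.1. Key lemmas

The following three lemmas are proved in Appendices A.3–A.5.

**Lemma 3** *(Regularity of $F$). Under Assumptions 1 and 2, for all $x,y$:*

*(a) $\|\nabla F(x)-\nabla F(y)\|\le L\|x-y\|+\min\{G,G^2\|x-y\|\}$.*

*If $L\le G^2$, then also:*

*(b) $D(x,y)\le G^2\|x-y\|^2$ and $\|H(x)-H(y)\|_*\le5G^2\min\{1,\sqrt{D(x,y)}\}$.*

*(c) $\|\nabla F(x)-\nabla F(y)-H(y)(x-y)\|\le\big(L+\frac52G^3\|x-y\|\big)\|x-y\|$.*

**Lemma 4** *(One phase; cf. [17]). Suppose $x_0$ has error at most $\Delta$. In Algorithm 1, put $A_i=i(i+1)/(4\lambda)$, $s_i=x_i-y_i$ and $\xi_i=\nabla F(x_i)+\lambda s_i$. For any choice of* Step,
$$A_K(F(x_K)-F^*)+\sum_{i=1}^KA_{i-1}D(x_{i-1},x_i)+\sum_{i=1}^K\frac{A_i}{2\lambda}\big(\lambda^2\|s_i\|^2-\|\xi_i\|^2\big)\le\frac\Delta\mu.$$

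**Lemma 5** *(One step). Let $1\le Q\le\rho/\kappa$, with $\eta,\lambda,r$ as in (4).*

*(a) Each correction costs at most two rounds and lowers $\|H(y)-B\|_*$ by at least $\eta$.*

*(b) Algorithm 2 terminates, and its output $x$ satisfies (5).*

*(c) A fallback costs $O(Q^{4/3})$ rounds, and its output satisfies $\|x-y\|\ge r/3$.*

We also use an elementary fact. For non-negative numbers $\theta_i$,
$$\sum_{i\ge1}i^2\theta_i^2\le M\quad\Longrightarrow\quad\sum_{i\ge1}\min\{1,\theta_i\}\le3M^{1/3}.\tag{6}$$
If $M<1$, Cauchy–Schwarz bounds the sum by $\sqrt{2M}$. If $M\ge1$, bound each of the first $l=\lceil M^{1/3}\rceil$ terms by one, and bound the sum of the rest by $\sqrt{M/l}$.

#### A.2.2. Completing the proof of Theorem 2

**Stage I.** Here $\lambda\ge4L$ and $\xi_i=\nabla F(x_i)-\nabla F(y_i)$. Also $\Delta/(\mu A_K)\le\Delta/4$, and a phase takes $2K$ rounds.

If $\kappa>\rho$, Lemma 3(a) gives $\|\xi_i\|\le2L\|s_i\|$. By Lemma 4, each phase at least halves the error bound. The total cost is $O(\sqrt\kappa\ln(\rho/\varepsilon))$, which settles this case.

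If $\kappa\le\rho$, Lemma 3(a) gives $\|\xi_i\|^2\le\lambda^2\|s_i\|^2+2G^2$. By Lemma 4,
$$F(x_K)-F^*\le\frac\Delta4+\frac{KG^2}\lambda=\frac\Delta4+\frac{16\rho}K\le\frac\Delta2.$$
Summing over the phases gives a cost of $O\big(\sqrt\kappa\ln(\rho/\varepsilon)+\min\{\rho/\varepsilon,\sqrt\rho\}\big)$.

**Progress in Stage II.** In this stage $L\le G^2$. Consider a phase with error bound $\Delta$. By (5), $\|\xi_i\|\le\frac\lambda2\|s_i\|$, so every term on the left of Lemma 4 is non-negative. Substituting (4) gives
$$F(x_K)-F^*\le\frac\Delta2,\qquad\sum_{i=1}^Ki^2G^2\|s_i\|^2\le11\rho\Delta,\qquad\sum_{i=2}^K(i-1)^2D(x_{i-1},x_i)\le128\rho\Delta.\tag{7}$$
Thus $J$ phases reach error $\varepsilon$. Apart from corrections and fallbacks, a phase takes at most $3K=O(\sqrt{\rho/Q})$ rounds.

**Cost of fallbacks.** A fallback at step $i$ has $G\|s_i\|\ge1/(9Q)$. If a phase has $M$ fallbacks, then (7) gives $M^3/3\le81Q^2\cdot11\rho\Delta$. By Lemma 5(c), they cost $O(Q^2(\rho\Delta)^{1/3})$ rounds in total.

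**Cost of corrections.** Put $y_{K+1}=x_K$, which is the point $y_1$ of the next phase. The triangle inequality gives
$$\sum_{i=1}^K\|H(y_{i+1})-H(y_i)\|_*\le2\sum_{i=1}^K\|H(x_i)-H(y_i)\|_*+\sum_{i=2}^K\|H(x_{i-1})-H(x_i)\|_*.$$
By Lemma 3(b), (6) and (7), the right side is $O(G^2(\rho\Delta)^{1/3})$.

Consider a maximal run of phases with the same $Q$. The potential $\|H(y)-B\|_*$ starts at no more than $G^2$. It increases only when $y$ moves, by at most the amounts just bounded. Each correction lowers it by at least $2G^2/Q$. The run therefore has $O\big(Q+Q\sum_j(\rho\Delta_j)^{1/3}\big)$ corrections, where $j$ ranges over its phases. The distinct values of $Q_j$ sum to $O(\bar Q)$.

**Total cost.** Stage II takes
$$O\Big(\bar Q+\sum_{j<J}\sqrt{\rho/Q_j}+\sum_{j<J}Q_j^2(\rho\Delta_j)^{1/3}\Big)$$
rounds. We have $\bar Q\le\rho^{1/3}J^{2/3}$ and
$$\sqrt{\rho/Q_j}\le2^{-j/16}\sqrt\rho+\sqrt\kappa+(\rho/J)^{1/3},\qquad Q_j^2(\rho\Delta_j)^{1/3}\le2^{-j/12}\sqrt\rho.$$
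The cost is thus $O(\sqrt\rho+J\sqrt\kappa+\rho^{1/3}J^{2/3})$.

Since $\rho\ge1$, we have $J=O(\ln(\rho/\varepsilon))$ and $\rho^{1/3}J^{2/3}=O\big(\sqrt\rho+\rho^{1/3}\ln_+^{2/3}(1/\varepsilon)\big)$. Since $\varepsilon<\sqrt\rho$, the middle term of $\mathcal T(\varepsilon)$ is $\sqrt\rho$. The total is therefore $O(\mathcal T(\varepsilon))$. □

### A.3. Proof of Lemma 3

(a) Put $c_k=\nabla F_k-\nabla F$. Then $\|c_k\|\le G$, $\sum_kp_kc_k=0$, $\nabla p_k=p_kc_k$ and $H=\sum_kp_kc_kc_k^\top$. In particular, $\|p(x)-p(y)\|_1\le G\|x-y\|$. Write
$$\nabla F(x)-\nabla F(y)=\sum_kp_k(x)\big(\nabla F_k(x)-\nabla F_k(y)\big)+\sum_k\big(p_k(x)-p_k(y)\big)c_k(y).$$
The first sum has norm at most $L\|x-y\|$. The second has norm at most $G^2\|x-y\|$. It also equals $\sum_kp_k(x)c_k(y)$, so its norm is at most $G$.

(b) By (a), $F$ is $2G^2$-smooth, which gives the bound on $D$. Let $D_k$ be the Bregman divergence of $F_k$. Substituting $\ln p_k=F_k-F$ gives
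$$D:=D(x,y)=\mathrm{KL}\big(p(y)\,\|\,p(x)\big)+\sum_kp_k(y)D_k(x,y).$$
Pinsker's inequality yields $\|p(x)-p(y)\|_1\le\sqrt{2D}$. Smoothness and convexity give $\|\nabla F_k(x)-\nabla F_k(y)\|^2\le2LD_k(x,y)$, and hence
$$\sum_kp_k(y)\|\nabla F_k(x)-\nabla F_k(y)\|\le\sqrt{2LD}.$$

In (2), first change the weights from $x$ to $y$. This changes $H$ by at most $G^2\|p(x)-p(y)\|_1\le G^2\sqrt{2D}$ in nuclear norm. Next change the vectors $\delta_{kl}$, using $\|aa^\top-bb^\top\|_*\le(\|a\|+\|b\|)\|a-b\|$. This adds at most $2G\sqrt{2LD}$. The total is at most $3\sqrt2G^2\sqrt D\le5G^2\sqrt D$. The trace bound also gives $\|H(x)-H(y)\|_*\le G^2$.

(c) Let $y_\tau=y+\tau(x-y)$. Each map $\tau\mapsto\nabla F_k(y_\tau)$ is $L\|x-y\|$-Lipschitz. For almost every $\tau$,
$$\frac d{d\tau}\nabla F(y_\tau)=\sum_kp_k(y_\tau)\frac d{d\tau}\nabla F_k(y_\tau)+H(y_\tau)(x-y).$$
The sum has norm at most $L\|x-y\|$. By (b), $\|H(y_\tau)-H(y)\|_*\le5G^3\tau\|x-y\|$. Integrating over $[0,1]$ proves the claim. □

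### A.4. Proof of Lemma 4

Let $w^*$ minimize $F$, and put $\alpha_i=i/(2\lambda)$ and $g_i=\nabla F(x_i)$. Then $A_i=A_{i-1}+\alpha_i$, $\lambda\alpha_i^2\le A_i$ and $A_iy_i=A_{i-1}x_{i-1}+\alpha_iz_{i-1}$. Define
$$\Phi_i=A_i(F(x_i)-F^*)+\tfrac12\|z_i-w^*\|^2.$$
We have $F(x_i)-F(x_{i-1})=\langle g_i,x_i-x_{i-1}\rangle-D(x_{i-1},x_i)$ and $F(x_i)-F^*\le\langle g_i,x_i-w^*\rangle$. Therefore
$$\Phi_i-\Phi_{i-1}+A_{i-1}D(x_{i-1},x_i)\le A_i\langle g_i,s_i\rangle+\frac{A_i}{2\lambda}\|g_i\|^2=\frac{A_i}{2\lambda}\big(\|\xi_i\|^2-\lambda^2\|s_i\|^2\big).$$
Sum over $i$ and use $\Phi_0=\frac12\|x_0-w^*\|^2\le\Delta/\mu$. □

### A.5. Proof of Lemma 5

Write $H=H(y)$ and $S=H-B$. Since $L\le G^2/Q$, Lemma 3(c) gives
$$\|\nabla F(y+z)-g-Hz\|\le\eta\|z\|\qquad\text{for }\|z\|\le r.\tag{8}$$
In particular, $\|\mathrm{Probe}(v)-Hv\|\le\eta$ for every unit vector $v$.

(a) A correction uses at most two probes, including the one in line 2. Let $u=\zeta/\|\zeta\|$. Write $S=S_+-S_-$ for the positive and negative parts, and put $|S|=S_++S_-$. By Cauchy–Schwarz and $uu^\top,vv^\top\preceq P$,
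$$5\eta<u^\top Sv\le\sqrt{u^\top|S|u\cdot v^\top|S|v}\le\operatorname{tr}(P|S|).$$
We have $Y=HP+E$ with $\|E\|_*\le2\eta$. The updated matrix $B'$ satisfies
$$H-B'=(I-P)S(I-P)-(I-\tfrac12P)E-E^\top(I-\tfrac12P).$$
Treating $S_+$ and $S_-$ separately gives $\|(I-P)S(I-P)\|_*\le\|S\|_*-\operatorname{tr}(P|S|)$. Hence $\|H-B'\|_*\le\|S\|_*-5\eta+4\eta$.

(b) By (a), there are finitely many corrections. When they stop, $\|Sv\|\le7\eta<\lambda$. If $v$ were a null vector of $B+\lambda I$, then $Sv=(H+\lambda I)v$ would have norm at least $\lambda$. So $s$ is defined, and
$$\|(H+\lambda I)s+g\|=\|Ss\|\le7\eta\|s\|.\tag{9}$$
If $\|s\|\le r$, then (8) and (9) give $\|\nabla F(y+s)+\lambda s\|\le8\eta\|s\|$, which is (5).

Otherwise the fallback runs. The function $\psi$ is $\lambda$-strongly convex, and its smoothness constant is at most $2G^2+\lambda\le2Q\lambda$. Let $x^\psi$ be its minimizer. Each gradient step multiplies $\|x-x^\psi\|^2$ by at most $1-1/(2Q)$. After $O(Q\ln(2Q))$ steps, $\|x-x^\psi\|\le\|y-x^\psi\|/(6Q)$. Then
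$$\|\nabla\psi(x)\|\le\tfrac\lambda3\|y-x^\psi\|,\qquad\|x-y\|\ge\tfrac56\|y-x^\psi\|,$$
and (5) follows.

(c) The cost just found is $O(Q^{4/3})$. Let $s'=x-y$, where $x$ is the fallback's output. If $\|s'\|>r$, there is nothing to prove. Otherwise (5) and (8) give $\|(H+\lambda I)s'+g\|\le9\eta\|s'\|$. Combining this with (9) and $H\succeq0$ yields
$$16\eta\|s-s'\|\le7\eta\|s\|+9\eta\|s'\|.$$
Thus $\|s'\|\ge\frac9{25}\|s\|>r/3$. □

## References

[1] Y. Arjevani, O. Shamir, Communication complexity of distributed convex learning and optimization, in: Proc. of NeurIPS, 2015.

[2] O. Axelsson, G. Lindskog, On the rate of convergence of the preconditioned conjugate gradient method, Numer. Math. 48 (1986).

[3] Y. Carmon, J.C. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points I, Math. Program. 184 (2020).

[4] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y.T. Lee, A. Sidford, K. Tian, Acceleration with a ball optimization oracle, in: Proc. of NeurIPS, 2020.

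[5] Y. Deng, M.M. Kamani, M. Mahdavi, Distributionally robust federated averaging, in: Proc. of NeurIPS, 2020.

[6] A. Garg, R. Kothari, P. Netrapalli, S. Sherif, Near-optimal lower bounds for convex optimization for all orders of smoothness, in: Proc. of NeurIPS, 2021.

[7] R. Jiang, A. Mokhtari, Accelerated quasi-Newton proximal extragradient: faster rate for smooth convex optimization, arXiv:2306.02212, 2023.

[8] S.P. Karimireddy, S. Kale, M. Mohri, S.J. Reddi, S. Stich, A.T. Suresh, SCAFFOLD: stochastic controlled averaging for federated learning, in: Proc. of ICML, 2020.

[9] I. Karmarkar, L. O'Carroll, A. Sidford, Solving matrix games with near-optimal matvec complexity, arXiv:2601.02347, 2026.

[10] G. Kornowski, O. Shamir, The oracle complexity of simplex-based matrix games, arXiv:2412.06990.

[11] G. Lan, An optimal method for stochastic composite optimization, Math. Program. 133 (2012).

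[12] T. Li, A. Beirami, M. Sanjabi, V. Smith, Tilted empirical risk minimization, in: Proc. of ICLR, 2021.

[13] T. Li, A.K. Sahu, M. Zaheer, M. Sanjabi, A. Talwalkar, V. Smith, Federated optimization in heterogeneous networks, in: Proc. of MLSys, 2020.

[14] Y. Liu, H. Zhao, Y. Xu, P. Yue, C. Fang, Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization, arXiv:2312.03218, 2023.

[15] B. McMahan, E. Moore, D. Ramage, S. Hampson, B.A. y Arcas, Communication-efficient learning of deep networks from decentralized data, in: Proc. of AISTATS, 2017.

[16] A. Mokhtari, F. Patitucci, Improved gradient complexity for quasi-Newton proximal extragradient methods via certified curvature reuse, arXiv:2610.40608, 2026.

[17] R.D.C. Monteiro, B.F. Svaiter, An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods, SIAM J. Optim. 23 (2013).

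[18] A. Nemirovski, D. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[19] Y. Nesterov, Lectures on Convex Optimization, Springer, 2018.

[20] Y. Nesterov, Smooth minimization of non-smooth functions, Math. Program. 103 (2005).

[21] M.J.D. Powell, A new algorithm for unconstrained optimization, in: Nonlinear Programming, Academic Press, 1970.

[22] Y. Yu, S.P. Karimireddy, Y. Ma, M.I. Jordan, Scaff-PD: communication efficient fair and robust federated learning, arXiv:2307.13381, 2023.

[23] H. Zeng, T. Zhou, Y. Guo, Z. Cai, F. Liu, Towards value-sensitive and poisoning-proof model aggregation for federated learning on heterogeneous data, J. Parallel Distrib. Comput. 196 (2025) 104994.
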